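\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\gap}{\vspace{0.3cm}\noindent}
\newcommand{\done}{\hfill$\Box$}

\title{Bias Reduced Tail Estimation without Second Order Regular Variation: a Szeg\H{o} Formula for the Long-Run Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Bias reduced versions of the peaks over threshold (POT) method rely on second order regular variation, under which the deviation from the generalized Pareto law has the same shape at all high thresholds. Beirlant, Maribe, Naveau and Verster (2018) proposed to drop this assumption and to learn the deviation non-parametrically at lower thresholds. This raises the question of how much can be learned in that way.

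We study this question for independent observations whose penultimate shape parameter at return period $t$ is $\xi+t^{\rho}S(\log t)$. Here $\xi\in\R$, $\rho<0$, and $S$ is any continuous function with bounded mean square and at most logarithmic growth. The long-run risk of an estimator of $\xi$ at a fixed distribution is its normalized, truncated mean squared error, averaged logarithmically over the sample size. We construct one estimator, using no knowledge of $\xi$, $\rho$ or $S$, whose long-run risk is bounded by an explicit weighted geometric mean of the spectral density of $S$. When $S$ is a path of a stationary Gaussian process with a spectral density, no estimator does better outside a null set of pairs $(\xi,S)$. For this risk we obtain a sharp spectral criterion for the removal of bias and an exact adaptive minimax constant. For $\xi>-1/2$ and bounded $S$, we also obtain a uniform improvement over every regular asymptotically linear POT estimator used with the best multiple of $n^{-2\rho/(1-2\rho)}$ excesses. The results are asymptotic, and the estimator serves to prove attainability.
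\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent with distribution function $F$, quantile function $Q$ and order statistics $X_{1,n}\le\cdots\le X_{n,n}$. The peaks over threshold (POT) method rests on the fact that $F$ lies in a max-domain of attraction precisely when, for some $\xi\in\R$ and some positive function $\sigma_t$,
\begin{equation}
\PP\left(X-t>x\sigma_t\mid X>t\right)\to \bar H_\xi(x):=(1+\xi x)_+^{-1/\xi},\qquad x>0,
\label{POT}
\end{equation}
as $t$ increases to the endpoint of $F$. The limit is the generalized Pareto distribution (GPD) and $\xi$ is the extreme value index (EVI). The error in \eqref{POT} at a finite threshold can be described through
\begin{equation}
V(y)=Q(1-e^{-y}),\qquad \gamma(y)=V''(y)/V'(y).
\label{gamma}
\end{equation}
The number $\gamma(y)$ is the penultimate shape parameter at the threshold which is exceeded with probability $e^{-y}$. It is constant for a GPD, and $\gamma(y)\to\xi$ is the von Mises condition for \eqref{POT}. An estimator based on $k$ excesses has a standard deviation of order $k^{-1/2}$, and its bias is a weighted average of $\gamma-\xi$ beyond $y=\log(n/k)$. Belzile and Davison (2026) review the many proposals for balancing the two.

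One line of work assumes only a bound on the deviation, such as $\gamma(y)-\xi=O(e^{\rho y})$ with $\rho<0$. The minimax rate is then $n^{\rho/(1-2\rho)}$, see Hall and Welsh (1984) and Drees (1998). Drees (2001) found exact minimax risks under zero-one loss when the bound is known. If $\rho$ is unknown, the worst case risk at a given $n$ increases by a power of $\log\log n$ (Carpentier and Kim, 2015; see also Boucheron and Thomas, 2015, and Lederer et al., 2025). In this theory the bias is bounded but not estimated.

A second line assumes second order regular variation, for instance $\gamma(y)-\xi\sim ce^{\rho y}$. The bias then has a known form and can be removed, as in Feuerverger and Hall (1999), Beirlant et al.\ (2009) and Cai et al.\ (2013). Recently Zhou (2026) constructed honest confidence sets allowing several power terms with an unknown exponent. In this theory the part of the bias which is removed belongs to a parametric family.

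Beirlant et al.\ (2018) argued that real distributions need not follow such a family. Building on the transformation models of Naveau et al.\ (2016), they estimate the second order component non-parametrically at a lower threshold and carry it to higher thresholds. They conclude from simulations that the classical POT method can always be improved. Their limit theorem, however, assumes that the normalized second order component converges, and such a limit necessarily has the classical form (de Haan and Ferreira, 2006, Section 2.3). So the following questions remain. Without second order regular variation, when can the bias be removed? If it cannot be removed, how far can it be reduced? And is an improvement over the classical method always available?

In this paper we write $\gamma(y)=\xi+e^{\rho y}S(y)$, where $S$ has bounded mean square and at most logarithmic growth but need not converge. We fix $F$ and average the normalized, truncated mean squared error over $\log n$. For this long-run risk the answers are governed by the spectral density $f$ of $S$.
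\begin{itemize}
\item A single estimator has, for all real $\xi$, all $\rho<0$ and all such $S$, a long-run risk of at most
\[
C(\xi,\rho)\,\exp\int_\R \log\{2\pi f(\lambda)\}\,P_+(\lambda)\,d\lambda ,
\]
with an explicit constant $C$ and an explicit weight $P_+$. If $S$ has several limiting spectra, the least favourable one is used (Theorem 1).
\item For almost every $\xi$ and almost every path of a continuous stationary Gaussian process with spectral density $f$, no given estimator has a smaller risk, even if it uses $\rho$, $f$ and the whole sample (Theorem 2).
\item Consequently, divergence of the integral is the exact spectral condition for beating the Hall--Welsh rate in the long run, and maximizing over $f$ gives an exact minimax constant (Corollaries 1 and 2).
\item For $\xi>-1/2$ and bounded $S$, every regular asymptotically linear POT estimator using $cn^{-2\rho/(1-2\rho)}$ excesses is improved by a factor which depends on neither $S$ nor $c$ (Theorem 3).
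\end{itemize}

Several ingredients come from earlier work. Optimal weighting of thresholds goes back to Cs\"org\H{o} et al.\ (1985), and our building blocks are the generalized Pickands estimators of Drees (1995) and Segers (2005). Hall (1990) proposed learning the error of a tail estimator from smaller samples. The link between tail estimation and Gaussian white noise is due to Drees (2001). Least favourable Gaussian priors giving exact constants originate with Pinsker (1980). Almost everywhere bounds for risks accumulated over sample sizes appear in Barron and Hengartner (1998), and competing with all linear filters on an individual sequence is the theme of Singer and Feder (1999). To our knowledge the formula above, its adaptive attainment and its consequences are new.

Section 2 introduces the model and the estimator. The two main theorems are stated in Section 3 and their consequences in Section 4. The proofs of the theorems are collected in the Appendix.

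\section{Modulated GPD models and an aggregated estimator}

For $\xi\in\R$ and $\rho<0$ we write $F\in\cS(\xi,\rho)$ if $V$ is twice continuously differentiable with $V'>0$ on some half-line $(y_0,\infty)$, $y_0\ge0$, and
\[
(\cS):\qquad \gamma(y)=\xi+e^{\rho y}S(y),\qquad y>y_0,
\]
where, with $S=0$ on $(-\infty,y_0]$,
\begin{itemize}
\item $S(y)=O(\log y)$ as $y\to\infty$,
\item $\sigma^2(S):=\limsup_{H\to\infty}H^{-1}\int_0^HS^2(y)\,dy<\infty$.
\end{itemize}
Both conditions hold if $S$ is bounded. The Burr, Fr\'echet, Student and reversed Burr distributions have a convergent $S$. Model $(\cS)$ also contains every transformation model $1-F(x)=G_0(\bar H_\xi(x/\sigma))$ for which $G_0$ is twice continuously differentiable on $(0,1)$, $G_0'(0+)>0$ and $uG_0''(u)=O(u^{-\rho})$ as $u\downarrow0$. It does not contain the normal distribution, for which $\rho=0$. Throughout we put
\[
\theta=\frac1{1-2\rho},\qquad k_n=n^{1-\theta},\qquad y_n=\log\frac n{k_n}=\theta\log n,\qquad \epsilon_n=k_n^{-1/2}=e^{\rho y_n}.
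\]

\gap{\it Spectra.} In the spirit of Wiener (1930), consider the periodogram measures
\[
\nu_H(d\lambda)=\frac1{2\pi H}\left|\int_0^HS(y)e^{-\ii\lambda y}\,dy\right|^2d\lambda ,
\]
which have total mass $H^{-1}\int_0^HS^2$. Their vague limit points as $H\to\infty$ are called the spectra of $F$ and form the set $\Sp(F)$. This set is not empty, and its members are symmetric measures of mass at most $\sigma^2(S)$. In the classical case $S(y)\to c$ the only spectrum is an atom of mass $c^2$ at the origin.

\gap{\it Risk.} When $S$ oscillates, so does the bias as $n$ grows. We therefore define the long-run risk of a sequence of estimators $T=(T_n)$ at $F\in\cS(\xi,\rho)$ by
\begin{equation}
\cR(T,F)=\lim_{M\to\infty}\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac1n\,\E_F\min\{M,\,k_n(T_n-\xi)^2\}.
\label{risk}
\end{equation}
If $\sqrt{k_n}(T_n-\xi)$ has a limit law, then $\cR(T,F)$ is the usual asymptotic mean squared error. Both $\cR$ and $\Sp$ refer to the value of $\rho$ under consideration.

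\gap{\it Filters.} A filter $\phi=(\delta,w)$ consists of a rational $\delta>0$ and rational weights $(w_i)_{i\in\mathbb Z}$, finitely many of them non-zero, with $\sum_iw_i=0$ and $\delta\sum_iiw_i=1$. For real $k>0$ it defines the generalized Pickands estimator
\begin{equation}
T^\phi_{n,k}=\sum_iw_i\log\left(X_{n-\lfloor ke^{-(i+1)\delta}\rfloor,n}-X_{n-\lfloor ke^{-i\delta}\rfloor,n}\right).
\label{filter}
\end{equation}
Enumerate the filters as $\phi_1,\phi_2,\ldots$, where $\phi_1$ has $\delta=1$ and non-zero weights $w_0=-1$, $w_1=1$. A statistic with sample size $m$ is always computed from $X_1,\ldots,X_m$, and it is set to $0$ when it is undefined. Let $\ell_n=\log\log n$.

The algorithm below tries out filters on smaller samples, which amounts to working at lower thresholds. It scores them against a pilot estimate from a larger sample, and averages them with weights reflecting these scores.

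\gap{\it Algorithm} $(A_\cS)$
\begin{enumerate}
\item[(i)] {\it Pilot.} Let $k$ run upwards through the powers of $2$ in $[\ell_n^4,n/2]$, and intersect the closed intervals $T^{\phi_1}_{n,k}\pm\ell_n^2/\sqrt k$ one after the other. Let $\tilde\xi_n$ be the midpoint of the last non-empty intersection.

\item[(ii)] {\it Blocks and chains.} Put $N_1=100$. Given $N=N_j$, put
\[
d=\lceil\ell_N^{1/4}\rceil,\qquad q=2^d,\qquad B=q^{2d},\qquad L=2^{d^3},\qquad N_{j+1}=Nq^L .
\]
If $Nq^l\le n<Nq^{l+1}$ with $0\le l<L$, put $n_i=\lfloor nq^{i-l}\rfloor$ for $-d\le i\le l$.

\item[(iii)] {\it Candidates.} Let $\mathcal E$ be the set of pairs $e=(\phi,\alpha)$, where $\phi\in\{\phi_1,\ldots,\phi_d\}$ and $\alpha\in(0,1)$ is a multiple of $\lceil\log N\rceil^{-2}$. For $0\le i\le l$ let $\pr_i$ be the projection on the interval
\[
I_i=[\tilde\xi_{n_i}-\Delta_i,\ \tilde\xi_{n_i}+\Delta_i],\qquad \Delta_i=\max_{1\le r\le d}|\tilde\xi_{n_{i-r}}-\tilde\xi_{n_i}|,
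\]
and, with $B/0=\infty$, put
\[
t_{i,e}=\pr_i\big(T^\phi_{n_i,n_i^\alpha}\big),\qquad c_{i,e}=\min\{n_i^\alpha,\ B/(2\Delta_i)^2\}.
\]

\item[(iv)] {\it Weights.} Start from $W_{0,e}=1$. For $i=0,\ldots,l$ compute
\[
\bar t_i=\frac{\sum_eW_{i,e}c_{i,e}t_{i,e}}{\sum_eW_{i,e}c_{i,e}}.
\]
If $i<l$, put $z_i=\pr_i(\tilde\xi_{n_{i+1}})$ and update
\[
r_{i,e}=c_{i,e}\{(\bar t_i-z_i)^2-(t_{i,e}-z_i)^2\},\qquad W_{i+1,e}=W_{i,e}\Big(1+\frac{r_{i,e}}{2B\sqrt L}\Big).
\]
The final estimate is $\hat\xi_n=\bar t_l$.
\end{enumerate}

Since $|r_{i,e}|\le B$, the weights stay positive. The estimator $\hat\xi_n$ is location and scale invariant and involves no unknown quantity. Step (i) is the method of Lepski (1990) in the form given by Goldenshluger and Nemirovski (1997). Step (iv) combines the update of Cesa-Bianchi et al.\ (2007) with the time selection functions of Blum and Mansour (2007), which here replace the unknown normalization $k_n$. The chains handle delayed feedback as in Weinberger and Ordentlich (2002).

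\section{Exact asymptotics under model $(\cS)$}

To state the results, put $\bar\xi=\max(\xi,-1-\xi)$ and
\[
C(\xi,\rho)=\frac{\sin\pi\theta}{\pi}\,\theta^{2\theta-3}\left(\frac{\Gamma(1+\theta\bar\xi)}{\Gamma(\theta+\theta\bar\xi)}\right)^2,\qquad
P_\pm(\lambda)=\frac{\theta\sin\pi\theta}{\cosh(2\pi\theta\lambda)\pm\cos\pi\theta}.
\]
The weights $P_+$ and $P_-$ have integrals $\theta$ and $1-\theta$. For a finite symmetric measure $\nu$ whose absolutely continuous part has density $f$, define
\begin{equation}
\Sigma(\xi,\rho,\nu)=C(\xi,\rho)\,\exp\int_\R\log\{2\pi f(\lambda)\}\,P_+(\lambda)\,d\lambda\ \in[0,\infty).
\label{Sigma}
\end{equation}

\gap{\bf Theorem 1} {\it For every $\xi\in\R$, $\rho<0$ and $F\in\cS(\xi,\rho)$, the estimator of algorithm $(A_\cS)$ satisfies}
\[
\cR(\hat\xi,F)\le\sup_{\nu\in\Sp(F)}\Sigma(\xi,\rho,\nu).
\]

\gap For the converse, let $F_{\xi,S}$ be the distribution with $\gamma(y)=\xi+e^{\rho y}S(y)$ for all $y>0$. Its location is fixed by $V(0)=0$. Its scale is fixed by $V'(0)=1$ if $\xi\ge-1/2$, and by $V(\infty)=1$ if $\xi<-1/2$.

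\gap{\bf Theorem 2} {\it Let $\rho<0$, and let $S$ be a centred stationary Gaussian process with continuous paths and covariance function $\int e^{\ii\lambda y}\nu(d\lambda)$, where $\nu(d\lambda)=f(\lambda)d\lambda$. Then
\begin{enumerate}
\item[i.] almost surely $\sigma^2(S)=\nu(\R)$ and, for all $\xi$, $F_{\xi,S}\in\cS(\xi,\rho)$ with $\Sp(F_{\xi,S})=\{\nu\}$;
\item[ii.] for every sequence of estimators $T$, which may depend on $\rho$ and $f$,
\[
\cR(T,F_{\xi,S})\ \ge\ \Sigma(\xi,\rho,\nu)\ =\ \cR(\hat\xi,F_{\xi,S})
\]
for Lebesgue almost every $\xi\in\R$ and almost every path $S$.
\end{enumerate}}

\gap The path $S$ is drawn once, so that in Theorem 2 the distribution does not change with $n$. Both theorems rest on a variational description of $\Sigma$. For a kernel $K$ on $\R$ write
\[
\Psi_K(z)=\int K(t)e^{-zt}dt,\qquad v(K)=\int|\xi K(t)-K'(t)|^2e^t\,dt,
\]
\[
J_\nu(K)=v(K)+\int|\Psi_K(-\rho+\ii\lambda)|^2\,\nu(d\lambda).
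\]

\gap{\bf Proposition 1} {\it For $\xi\in\R$, $\rho<0$ and every finite symmetric measure $\nu$, the infimum of $J_\nu(K)$ over real $K\in C_c^\infty(\R)$ with $\int K=1$ equals $\Sigma(\xi,\rho,\nu)$.}

\gap{\bf Remark 1.} The two terms of $J_\nu(K)$ are the variance and the long-run squared bias of an estimator which gives weight $K(t)$ to the log return period $y_n+t$. They are integrals of $|\Psi_K|^2$ over the two sides of the strip $-1/2<\Re z<-\rho$, and consistency requires $\Psi_K(0)=1$. This is Szeg\H{o}'s extremal problem. As a check, $C(\xi,\rho)\to(1+\bar\xi)^2$ as $\rho\to-\infty$, which for $\xi>-1/2$ is the variance of the GPD maximum likelihood (ML) estimator.

\gap{\bf Remark 2.} Theorem 1 shows no loss from not knowing $\rho$ or the size of $S$. This is compatible with the $\log\log n$ penalty of Carpentier and Kim (2015), which concerns a worst case distribution chosen anew for each $n$. The inequality in Theorem 2 remains true if the average in \eqref{risk} is replaced by an ordinary upper limit over $n$, since that can only increase the risk.

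\section{Consequences for bias reduction and for the POT method}

We say that $T$ removes the bias at $F$ if $\cR(T,F)=0$. This means that $T_n-\xi=o_\PP(n^{\rho/(1-2\rho)})$ along a set of sample sizes of logarithmic density one. Since $P_+(\lambda)$ lies between two positive multiples of $e^{-2\pi\theta|\lambda|}$, we have $\Sigma=0$ if and only if
\begin{equation}
\int_\R e^{-2\pi|\lambda|/(1-2\rho)}\log f(\lambda)\,d\lambda=-\infty .
\label{crit}
\end{equation}
Theorems 1 and 2 then give the following criterion. The moment condition in its second part ensures that the Gaussian process has continuous paths.

\gap{\bf Corollary 1} {\it Let $\rho<0$.
\begin{enumerate}
\item[i.] The estimator $\hat\xi$ removes the bias at every $F\in\cS(\xi,\rho)$ all of whose spectra satisfy \eqref{crit}.
\item[ii.] Let $f\ge0$ be even, with $\int(1+|\lambda|^\varepsilon)f(\lambda)d\lambda<\infty$ for some $\varepsilon>0$, and suppose that \eqref{crit} fails. Then for every $T$ and almost every $\xi$ there is an $F\in\cS(\xi,\rho)$ with the single spectrum $f(\lambda)d\lambda$ at which $T$ does not remove the bias.
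\end{enumerate}}

\gap Some examples show how far this goes beyond second order regular variation.
\begin{itemize}
\item {\it Almost periodic modulation.} If $S(y)=\sum_ja_j\cos(\lambda_jy+\omega_j)$ with $\sum_j|a_j|<\infty$, the spectrum is discrete. The bias is removed although there may be infinitely many unknown frequencies. The classical case is that of the single frequency $0$.
\item {\it Spectral gaps.} The bias is removed whenever there is a single spectrum and $f$ vanishes on a set of positive measure. That set need not be known.
\item {\it Smooth random modulation.} For $f(\lambda)=e^{-\lambda^2}$ the Gaussian paths are entire functions, so $S$ is determined by its values at low thresholds. Nevertheless \eqref{crit} fails, and any given estimator fails to remove the bias for almost all $(\xi,S)$.
\end{itemize}

Next suppose that only the size of $S$ is restricted. By Jensen's inequality, \eqref{Sigma} is maximized under $\nu(\R)\le\sigma^2$ by the density $f^*=\sigma^2P_+/\theta$. Applying Theorem 2 to $f^*$ yields an exact minimax constant.

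\gap{\bf Corollary 2} {\it Let $\cS(\xi,\rho,\sigma)$ consist of the $F\in\cS(\xi,\rho)$ with $\sigma^2(S)\le\sigma^2$, where $\sigma>0$, and put
\[
\Sigma^*(\xi,\rho,\sigma)=C(\xi,\rho)\,\sigma^{2\theta}\exp\int_\R P_+\log(2\pi P_+/\theta)\,d\lambda .
\]
Then $\sup_{F\in\cS(\xi,\rho,\sigma)}\cR(\hat\xi,F)\le\Sigma^*(\xi,\rho,\sigma)$ for all $(\xi,\rho,\sigma)$. For every $\rho$, $\sigma$ and $T$ one has $\sup_{F\in\cS(\xi,\rho,\sigma)}\cR(T,F)\ge\Sigma^*(\xi,\rho,\sigma)$ for almost every $\xi$.}

\gap For example, $\Sigma^*(\xi,-\frac12,\sigma)=4\pi^{-1/2}\sigma\,\Gamma^2(1+\bar\xi/2)/\Gamma^2((1+\bar\xi)/2)$.

Finally we compare with estimators which discard all data below a threshold. Let $\xi>-1/2$, and let $U_k$ be a symmetric, scale invariant function of $k$ excesses. We call $(U_k)$ {\it regular and asymptotically linear} at $\xi$ if, for exact GPD excesses $(e^{\xi E_j}-1)/\xi$ with $E_j$ independent standard exponential,
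\[
\sqrt k\,(U_k-\xi)=k^{-1/2}\sum_{j=1}^k\psi^*(E_j)+o_\PP(1).
\]
Here $\psi^*$ is required to be centred and square integrable, with covariance $0$ with the scale score and covariance $1$ with the shape score of the GPD. The ML estimator is the main example (Smith, 1987). The linearized likelihood equations in Beirlant et al.\ (2018) give such a representation for their extended GPD estimator with a fixed bias function. Let $U^{(c)}_n$ denote $U_k$ applied to the excesses over $X_{n-k,n}$, with $k=\lfloor ck_n\rfloor$.

\gap{\bf Theorem 3} {\it Let $\xi>-1/2$ and $\rho<0$, and let $(U_k)$ be regular and asymptotically linear at $\xi$. There is a constant $\kappa<1$, depending only on $\xi$, $\rho$ and $\psi^*$, such that
\[
\cR(\hat\xi,F)\le\kappa\,\inf_{c>0}\cR(U^{(c)},F)
\]
for every $F\in\cS(\xi,\rho)$ with bounded $S$. For the ML estimator one can take
\begin{equation}
\kappa=\exp\int_\R P_-(\lambda)\log\frac{1-\theta}{2\pi(\lambda^2+1/4)P_-(\lambda)}\,d\lambda ,
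\label{kappa}
\end{equation}
which does not depend on $\xi$ and equals $\sqrt\pi/2$ for $\rho=-1/2$.}

\gap{\bf Remark 3.} The constant $c$ may be chosen with full knowledge of $F$, but it may not vary with $n$. The proof shows that the strict loss comes from the threshold itself, since a kernel which vanishes on a half-line cannot solve the extremal problem of Proposition 1. This gives theoretical support to a smooth transition between bulk and tail.

\section{Conclusion}

Under model $(\cS)$ and for the long-run risk, the second order component can be learned from lower thresholds without second order regular variation. The error which has to remain for a given spectral density is \eqref{Sigma}, and it vanishes exactly under \eqref{crit}. For $\xi>-1/2$ and bounded $S$, the improvement over the classical POT method reported by Beirlant et al.\ (2018) holds in the sense of Theorem 3.

The constants in $(A_\cS)$ were chosen to simplify the proof. They take effect only at extremely large $n$, and we make no finite sample claim. We have not treated $\rho=0$, dependent data or tail probabilities. For a particular non-Gaussian $S$, non-linear methods may do better than \eqref{Sigma}.

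\section{Appendix}

Below, $C$ and $c$ denote positive constants which may change from line to line. Besides standard tools we use two classical results, see Hoffman (1962, Chapters 4 and 8).
\begin{itemize}
\item {\it Szeg\H{o}--Kolmogorov--Krein.} Let $\mu$ be a finite measure on the unit circle whose absolutely continuous part has density $\mu'$ with respect to normalized arc length $m$. Then the infimum of $\int|p|^2d\mu$ over polynomials with $p(0)=1$ equals $\exp\int\log\mu'\,dm$.
\item {\it Paley--Wiener.} The Fourier transform $\hat g$ of a non-zero function $g\in L^2(0,\infty)$ satisfies $\int|\log|\hat g(\lambda)||\,(1+\lambda^2)^{-1}d\lambda<\infty$.
\end{itemize}

\gap{\it Proof of Proposition 1.}\\
Put $a=|\xi+1/2|=\bar\xi+1/2$, and consider the strip $-1/2<\Re z<-\rho$, of width $1/(2\theta)$. Parametrize its sides by $\lambda=\Im z$. Let $\mu$ be the measure equal to $(a^2+\lambda^2)d\lambda/(2\pi)$ on the left side and to $\nu$ on the right side. The transform of $\xi K-K'$ is $(\xi-z)\Psi_K(z)$, so Plancherel's identity gives $J_\nu(K)=\int|\Psi_K|^2d\mu$.

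The function
\[
\varphi(z)=\frac{\sin\pi\theta z}{\sin\pi\theta(1+z)},\qquad\text{with}\quad \varphi'(z)=\frac{\pi\theta\sin\pi\theta}{\sin^2\pi\theta(1+z)},
\]
is a M\"obius transform of $e^{2\pi\ii\theta z}$. It has modulus one on both sides and vanishes at $0$, so it maps the strip conformally onto the unit disc. It is analytic and bounded on closed substrips of $-1<\Re z<-2\rho$. The harmonic measure $\omega$ of the strip at $0$ has density $|\varphi'|/(2\pi)$, which is $P_-$ on the left and $P_+$ on the right. A function which is harmonic near the closed strip and grows at most polynomially has $\omega$-integral equal to its value at $0$. Applied to $1$ and $\Re z$, this gives the integrals of $P_\pm$.

Let $\mu'$ be the density of the absolutely continuous part of $\mu$ with respect to $\omega$. It equals $(a^2+\lambda^2)/|\varphi'|$ on the left and $2\pi f/|\varphi'|$ on the right. For $a>0$ the function
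\[
\Theta(z)=\theta^{\,\theta(1+2z)-1}\,\frac{\Gamma(1+\theta(\bar\xi-z))}{\Gamma(\theta(1+\bar\xi+z))}
\]
is analytic and free of zeros near the closed strip. On the left side $|\Theta|^2=a^2+\lambda^2$, on the right side $|\Theta|=1$, and $\log|\Theta|$ grows at most logarithmically by Stirling's formula. Hence
\begin{equation}
\int P_-(\lambda)\log(a^2+\lambda^2)\,d\lambda=2\log\Theta(0),
\label{Theta}
\end{equation}
and this extends to $a=0$ by monotone convergence. Also $\int\log|\varphi'|d\omega=\log(\pi\theta/\sin\pi\theta)$. Together these give
\begin{equation}
\exp\int\log\mu'\,d\omega=\Sigma(\xi,\rho,\nu).
\label{geo}
\end{equation}

If $K\in C_c^\infty$ and $\int K=1$, then $\Psi_K$ is bounded and analytic on the strip, so that $\int\log|\Psi_K|d\omega\ge\log|\Psi_K(0)|=0$. Jensen's inequality and \eqref{geo} give $J_\nu(K)\ge\int|\Psi_K|^2\mu'd\omega\ge\Sigma$.

Conversely, the measure $|e^{z^2}|^2\mu(dz)$ is finite and $\int\Re(z^2)\,d\omega=0$. By Szeg\H{o}'s theorem there are therefore polynomials $p$ with $p(0)=1$ for which $\Psi(z)=e^{z^2}p(\varphi(z))$ has $\int|\Psi|^2d\mu$ arbitrarily close to $\Sigma$. The integral
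\[
K(t)=\frac1{2\pi}\int\Psi(x+\ii\lambda)e^{(x+\ii\lambda)t}d\lambda
\]
does not depend on $x\in(-1,-2\rho)$. It defines a smooth function with $|K(t)|+|K'(t)|\le C_xe^{xt}$ for each such $x$, and $\Psi_K=\Psi$. In particular $\int K=1$. Since $\nu$ is symmetric, $J_\nu(K)=J_\nu(\Re K)+J_\nu(\Im K)$, so we may replace $K$ by its real part. By the exponential bounds, a smooth truncation far from the origin followed by renormalization changes $J_\nu$ arbitrarily little. \done

\gap{\it Expansion of the filters.}\\
For a filter $\phi=(\delta,w)$ put $c_\delta=\int_0^\delta e^{\xi s}ds$. Let $K_\phi$ be the continuous function of compact support with
\[
K_\phi'(t)=-w_ie^{\xi(t-i\delta)}/c_\delta,\qquad i\delta<t<(i+1)\delta .
\]
Thus $K_\phi(i\delta)=\sum_{j\ge i}w_j$. Given a real $K\in C_c^\infty$ with $\int K=1$, choose rational numbers $u_i=K(i\delta)+o(\delta)$ with $\delta\sum_iu_i=1$, vanishing when $i\delta$ is outside a fixed interval. Then $w_i=u_i-u_{i+1}$ defines a filter, and as $\delta\to0$ we have $K_\phi\to K$ and $K_\phi'\to K'$ uniformly, with supports in a fixed interval. By Proposition 1,
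\begin{equation}
\inf_\phi J_\nu(K_\phi)\le\Sigma(\xi,\rho,\nu).
\label{dense}
\end{equation}

Now fix $F\in\cS(\xi,\rho)$ and put $b_K(y)=\int K(t)e^{\rho t}S(y+t)\,dt$. If $K$ is Lipschitz with compact support, then $b_K$ and $b_K'$ are $O(\log y)$. With $H=y_N$ it follows that
\begin{equation}
\frac1{\log N}\sum_{n\le N}\frac{b_K^2(y_n)}n=\frac1H\int_0^Hb_K^2(y)\,dy+o(1)=\int|\Psi_K(-\rho+\ii\lambda)|^2\nu_H(d\lambda)+o(1).
\label{wiener}
\end{equation}
The second equality is Plancherel's identity for the convolution with $S1_{[0,H]}$, the boundary terms being $O(H^{-1}\log^2H)$. The last integrand is continuous and vanishes at infinity. Hence the integral is bounded in $H$, and it converges along any sequence on which $\nu_H$ converges vaguely. If $S$ is bounded, these statements extend by approximation to all $K$ with $K(t)e^{\rho t}$ integrable.

\gap{\bf Lemma 1} {\it Let $F\in\cS(\xi,\rho)$.
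\begin{enumerate}
\item[i.] For large $n$, $\PP(|\tilde\xi_n-\xi|>3\ell_n^2\epsilon_n)\le e^{-c\ell_n^2}$.
\item[ii.] For each filter $\phi$, uniformly over $|\log(k/k_n)|\le2/\log n$,
\[
\E\min\{\log n,\ k_n(T^\phi_{n,k}-\xi)^2\}\le v(K_\phi)+b_{K_\phi}^2(y_n)+o(1).
\]
\end{enumerate}}

\noindent{\it Proof.} Write $X_j=V(E_j)$ with $E_j$ standard exponential. For $\ell_n^4\le k\le2k_n$ put $y=\log(n/k)$ and
\[
\zeta_i=E_{n-\lfloor ke^{-i\delta}\rfloor,n}-y-i\delta
\]
for the finitely many $i$ which occur in \eqref{filter}. By R\'enyi's representation, $E_{n-j,n}=\sum_{m=j+1}^nE_m'/m$ with independent standard exponential $E'_m$. Uniformly in $k$ this gives
\begin{equation}
\E\zeta_i=O(1/k),\qquad k\operatorname{Cov}(\zeta_i,\zeta_j)\to e^{\delta\min(i,j)},\qquad \PP(|\zeta_i|>\ell_n/\sqrt k)\le2e^{-c\ell_n^2},
\label{renyi}
\end{equation}
the last bound by Bernstein's inequality. Moreover $|\gamma(y+t)-\xi|\le C\ell_n\epsilon_n\le C\ell_n/\sqrt k$ for $t$ in a fixed compact set.

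Consider the event $\max_i|\zeta_i|\le\ell_n/\sqrt k$, and put $A(s)=\int_0^s(\gamma(y+t)-\xi)dt$. As $\sum_iw_i=0$, the factor $V'(y)$ cancels in \eqref{filter}, and
\[
T^\phi_{n,k}=\sum_iw_i\log\int_{i\delta+\zeta_i}^{(i+1)\delta+\zeta_{i+1}}e^{\xi s+A(s)}ds .
\]
For $A=0$ and $\zeta=0$ the right hand side equals $\xi$. The term linear in $A$ is $-\int AK_\phi'=\int K_\phi A'$. Taylor's formula thus yields
\begin{equation}
T^\phi_{n,k}-\xi=e^{\rho y}b_{K_\phi}(y)+\sum_ia_i\zeta_i+O(\ell_n^2/k),\qquad a_i=\frac{e^{\xi\delta}w_{i-1}-w_i}{c_\delta}.
\label{expand}
\end{equation}

For $\phi_1$, \eqref{expand} is $O(\ell_n/\sqrt k)$. There are $O(\log n)$ values of $k$ in step (i). So, outside an event of probability $e^{-c\ell_n^2}$, all intervals with $k\le k_n$ contain $\xi$. Then $\tilde\xi_n$ and $\xi$ both lie in the interval with $k_n/2<k\le k_n$, which proves i.

For ii, note that for $j\delta<t<(j+1)\delta$
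\[
\sum_{i:\,i\delta>t}a_i=\frac{e^{\xi\delta}K_\phi(j\delta)-K_\phi((j+1)\delta)}{c_\delta}=\xi K_\phi(t)-K_\phi'(t).
\]
Since $e^{\min(s,s')}=\int1_{\{t<s\}}1_{\{t<s'\}}e^tdt$, it follows from \eqref{renyi} that $Z=\sqrt{k_n}\sum_ia_i\zeta_i$ has $\E Z=O(\epsilon_n)$ and $\E Z^2\to v(K_\phi)$. On the event considered, \eqref{expand} reads
\[
\sqrt{k_n}(T^\phi_{n,k}-\xi)=b_{K_\phi}(y_n)+Z+O(\ell_n/\log n),
\]
where $b_{K_\phi}(y_n)=O(\ell_n)$. The complementary event contributes $O(e^{-c\ell_n^2}\log n)=o(1)$. \done

\gap{\it Proof of Theorem 1.}\\
Fix $M$ and a filter $\phi$, and put $\varrho(n)=\E\min\{M,k_n(\hat\xi_n-\xi)^2\}$. Consider a block starting at a large $N=N_j$, and write $\ell=\ell_N$. The constants of step (ii) satisfy
\[
L=(\log N)^{o(1)},\qquad \frac{\log N_{j+1}}{\log N_j}\to1,\qquad B\log|\mathcal E|=o(\sqrt L),\qquad \ell^C=o(q^c)\ \text{ for all } c,C>0.
\]
For real $x\in[N,Nq)$ put $n_i=\lfloor xq^i\rfloor$ for $-d\le i\le L$. Since $q$ is an integer, $n_i=\lfloor n_lq^{i-l}\rfloor$ for $i\le l$. Hence a single run of step (iv) along this chain produces $\bar t_i=\hat\xi_{n_i}$ for all $0\le i<L$. All estimates below are uniform in $x$.

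\vspace{0.2cm}\noindent{\it Step 1: regret.} By convexity of the square and the definition of $\bar t_i$, we have $\sum_eW_{i,e}r_{i,e}\le0$. So $\sum_eW_{i,e}$ does not increase, and $W_{L,e}\le|\mathcal E|$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain for every $e$ and every sample
\begin{equation}
\sum_{i=0}^{L-1}r_{i,e}\le B\sqrt L\,(2\log|\mathcal E|+1)=o(L).
\label{regret}
\end{equation}
From now on let $e=(\phi,\alpha)\in\mathcal E$ with $|\alpha-(1-\theta)|\le(\log N)^{-2}$. Then $|\log(n_i^\alpha/k_{n_i})|\le2/\log n_i$.

\vspace{0.2cm}\noindent{\it Step 2: the intervals.} Let $\Omega$ be the event that $|\tilde\xi_{n_i}-\xi|\le4\ell^2\epsilon_{n_i}$ for all $-d\le i\le L$. By Lemma 1, $\PP(\Omega)\to1$. We have $\epsilon_{n_{i-r}}/\epsilon_{n_i}\sim q^{r(1-\theta)/2}$. On $\Omega$ this gives, for $0\le i<L$,
\begin{equation}
k_{n_i}\Delta_i^2\le C\ell^4q^d=o(B),\qquad |\tilde\xi_{n_{i+1}}-\xi|\le\epsilon_{n_i}/\ell .
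\label{label}
\end{equation}
In particular $c_{i,e}=n_i^\alpha\sim k_{n_i}$.

Call $i$ bad if $\operatorname{dist}(\xi,I_i)>\epsilon_{n_i}/\ell$. If $i$ is bad, then $\Delta_i<|\tilde\xi_{n_i}-\xi|$. So on $\Omega$, for $1\le r\le d$,
\[
|\tilde\xi_{n_{i-r}}-\xi|\le2|\tilde\xi_{n_i}-\xi|\le8\ell^2\epsilon_{n_i}\le\epsilon_{n_{i-r}}/\ell .
\]
As each interval contains its pilot, none of the $d$ indices preceding $i$ is bad. Hence on $\Omega$ at most $L/d+1=o(L)$ indices are bad.

\vspace{0.2cm}\noindent{\it Step 3: the risk along a chain.} Projections are contractions. So on $\Omega$, by \eqref{label},
\[
|z_i-\xi|\le2\epsilon_{n_i}/\ell\ \text{ if $i$ is not bad},\qquad |t_{i,e}-z_i|\le|T^\phi_{n_i,n_i^\alpha}-\xi|+\epsilon_{n_i}/\ell\ \text{ for all } i.
\]
Furthermore $c_{i,e}(t_{i,e}-z_i)^2\le B\le\log n_i$, and $u\mapsto\min(M,u^2)$ is bounded and Lipschitz. With \eqref{regret} we find on $\Omega$, summing over $0\le i<L$,
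\begin{align*}
\sum_i\min\{M,k_{n_i}(\bar t_i-\xi)^2\}&\le\sum_ic_{i,e}(\bar t_i-z_i)^2+o(L)\ \le\ \sum_ic_{i,e}(t_{i,e}-z_i)^2+o(L)\\
&\le(1+o(1))\sum_i\min\{\log n_i,\ k_{n_i}(T^\phi_{n_i,n_i^\alpha}-\xi)^2\}+o(L),
\end{align*}
where the $o$-terms are not random. Off $\Omega$ the left hand side is at most $ML$. Lemma 1 therefore gives
\begin{equation}
\sum_i\varrho(n_i)\le(1+o(1))\sum_i\{v(K_\phi)+b^2_{K_\phi}(y_{n_i})\}+o(L).
\label{chain}
\end{equation}

\vspace{0.2cm}\noindent{\it Step 4: all sample sizes.} For any function $g$,
\[
\int_N^{Nq}\sum_{i=0}^{L-1}g(\lfloor xq^i\rfloor)\frac{dx}x=\sum_{N_j\le n<N_{j+1}}g(n)\log(1+1/n).
\]
Integrate \eqref{chain} in this way and sum over the blocks. An incomplete last block is negligible, because $\varrho\le M$ and $\log N_{j+1}\sim\log N_j$. By \eqref{wiener}, as $N\to\infty$ through all integers,
\[
\frac1{\log N}\sum_{n\le N}\frac{\varrho(n)}n\le J_{\nu_H}(K_\phi)+o(1),\qquad H=y_N .
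\]
Choose a sequence of values of $N$ along which the left hand side tends to its upper limit and $\nu_H$ converges vaguely to some $\nu\in\Sp(F)$. This choice does not involve $\phi$. The upper limit is thus at most $\inf_\phi J_\nu(K_\phi)$. Now use \eqref{dense} and let $M\to\infty$. \done

\gap{\it Scores along a segment of shape functions.}\\
Let $\gamma_s=\gamma_0+sg_*$, $0\le s\le1$, where $\gamma_0$ and $g_*$ are bounded and continuous on $[0,\infty)$. Let $V_s$ solve $V_s''=\gamma_sV_s'$ with $V_s(0)=0$, and let $F_s$ be the corresponding distribution. We assume one of the following, for all $s$ and $0\le x\le y$:
\begin{itemize}
\item[(a)] $\int_x^y\gamma_s\ge\xi'(y-x)-C$ for some $\xi'>-1/2$, and $V_s'(0)=1$;
\item[(b)] $\int_x^y\gamma_s\le\xi'(y-x)+C$ for some $\xi'<-1/2$, and $V_s(\infty)=1$.
\end{itemize}
Put $G_s=\partial_s\log V_s'$ and $m_s=\partial_sV_s/V_s'$. Then $G_s'=g_*$, with $G_s(0)=0$ in case (a) and $\int_0^\infty G_sV_s'=0$ in case (b). Accordingly,
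\begin{equation}
m_s(y)=\int_0^yG_s(x)e^{-\int_x^y\gamma_s}dx\ \text{ in case (a)},\qquad m_s(y)=-\int_y^\infty G_s(x)e^{\int_y^x\gamma_s}dx\ \text{ in case (b)}.
\label{m}
\end{equation}
The kernels in \eqref{m} are bounded by $Ce^{-\xi'(y-x)}$ on their domains. By Young's inequality this bound defines a bounded operator on $L^2(e^{-y}dy)$ in both cases.

The density of $F_s$ at $x=V_s(y)$ is $e^{-y}/V_s'(y)$, and $\partial_sy=-m_s(y)$ when $x$ is held fixed. So the score at that point is
\[
\psi_s(y)=(1+\gamma_s(y))\,m_s(y)-G_s(y),
\]
which is bounded in $L^2(e^{-y}dy)$ uniformly in $s$. For fixed $x$ the map $s\mapsto F_s'(x)$ is continuously differentiable where it is positive. It is also continuous. Indeed, in case (b) the support does not move. In case (a), if $x$ leaves the support then $V_s^{-1}(x)\to\infty$, while $e^{-y}/V_s'(y)\le Ce^{-y/2}$. Hence for almost every $x$
\begin{equation}
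\sqrt{F_1'(x)}-\sqrt{F_0'(x)}=\frac12\int_0^1\psi_s(V_s^{-1}(x))\sqrt{F_s'(x)}\,ds ,
\label{path}
\end{equation}
the integrand being $0$ off the support. Writing $\Aff(P,P')=\int\sqrt{dP\,dP'}$ for the Hellinger affinity, we get
\begin{equation}
1-\Aff(F_0,F_1)\le\frac18\sup_s\int_0^\infty\psi_s^2(y)e^{-y}dy .
\label{hell}
\end{equation}

\gap{\it Proof of Theorem 2.}\\
By Fernique's theorem $\max_{[0,1]}|S|$ has a Gaussian tail, so $S(y)=O(\sqrt{\log y})$ almost surely by the Borel--Cantelli lemma. A stationary Gaussian process with a spectral density is ergodic. Thus almost surely $\sigma^2(S)=\nu(\R)$, and \eqref{wiener} converges to $\int|\Psi_K(-\rho+\ii\lambda)|^2\nu(d\lambda)$ for a countable family of kernels with $K(t)e^{\rho t}$ dense in $L^1$. These integrals determine a finite symmetric measure, which proves i.

The equality in ii follows from the inequality and Theorem 1. For the inequality, fix $\xi_0$ with $\Sigma_0=\Sigma(\xi_0,\rho,\nu)>0$. If there is no such $\xi_0$, there is nothing to prove. We show that $\cR(T,F_{\xi,S})\ge\Sigma_0$ almost everywhere on $\{|\xi+1/2|>|\xi_0+1/2|\}$. The claim then follows by letting $\xi_0$ run through the rationals, since $C(\cdot,\rho)$ is continuous. Let $\|\cdot\|$ denote the norm of $\mathcal L=L^2(\R,e^{-t}dt)$.

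\vspace{0.2cm}\noindent{\it Step 1: a least favourable direction.} By Proposition 1, for all real $K\in C_c^\infty$,
\[
\Sigma_0\Big(\int K\Big)^2\le\int(\xi_0K-K')^2e^tdt+\E\Big(\int K(t)e^{\rho t}S(t)\,dt\Big)^2 .
\]
The Riesz representation theorem gives $p\in\mathcal L$ and a variable $Y$ in the closed linear span of the process, with $\|p\|^2+\E Y^2\le1/\Sigma_0$, such that
\[
\int K=\int(\xi_0K-K')p-\int K(t)e^{\rho t}u(t)\,dt,\qquad u(t)=\E[YS(t)].
\]
The function $u$ is bounded and continuous, and in the sense of distributions
\begin{equation}
p'+\xi_0p=g,\qquad g(t):=1+e^{\rho t}u(t).
\label{dual}
\end{equation}
Let $Y_s$ be $Y$ evaluated at the shifted path $S(\cdot+s)$, so that $\E[Y_sS(t)]=u(t-s)$. The pair $(p(\cdot-s),e^{-\rho s}Y_s)$ also solves \eqref{dual}. Average these pairs against a smooth probability density supported near $s=0$. For any given $I>1/\Sigma_0$ we obtain a solution, again denoted by $(p,Y)$, with
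\[
\|p\|^2+\E Y^2\le I,\qquad g\in\mathcal L,\qquad |g(t)|\le Ce^{t/2}.
\]
The last two properties hold because the new $g$ is the convolution of the old $p$ with a function in $C_c^\infty$. In particular $u(t)=e^{-\rho t}(g(t)-1)\to0$ as $t\to-\infty$.

For $\vartheta=(\xi,S)$ and fixed $h\ne0$ put
\[
\tau_n\vartheta=\tau_n^h\vartheta=(\xi+h\epsilon_n,\ S+hu(\cdot-y_n)).
\]
This adds the function $g_*(y)=h\epsilon_n+he^{\rho y}u(y-y_n)=h\epsilon_ng(y-y_n)$ to $\gamma$.

\vspace{0.2cm}\noindent{\it Step 2: information in the sample.} Fix $\vartheta$ with $S(y)=O(\log y)$ and $|\xi+1/2|>|\xi_0+1/2|$. We claim that
\begin{equation}
\liminf_n\Aff(F_\vartheta,F_{\tau_n\vartheta})^n\ge e^{-h^2\|p\|^2/8}.
\label{sample}
\end{equation}
On the segment from $\vartheta$ to $\tau_n\vartheta$ we have $|\gamma_s(y)-\xi|\le|h|\epsilon_n+Ce^{\rho y/2}$. So for large $n$ condition (a) holds if $\xi>-1/2$, and condition (b) holds if $\xi<-1/2$, with constants free of $n$.

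Let $G(t)=\int_{-\infty}^tg$. By Young's inequality $G\in\mathcal L$. By the Cauchy--Schwarz inequality, $e^{-t/2}G(t)$ is bounded and tends to $0$ as $t\to-\infty$. Take any sequence $s=s_n$. Let $G^n$, $m^n$ and $\psi^n$ denote $G_s$, $m_s$ and $\psi_s$ evaluated at $y_n+t$, divided by $h\epsilon_n$, and set to $0$ for $t<-y_n$. Then $G^n=(G-c_n)1_{[-y_n,\infty)}$, where
\[
c_n=G(-y_n)\ \text{ in case (a)},\qquad c_n=\int_0^\infty G(x-y_n)V_s'(x)\,dx\ \text{ in case (b)}.
\]
In both cases $c_n=o(e^{-y_n/2})$. In case (b) this follows by dominated convergence from $V_s'(x)\le Ce^{\xi'x}$. Hence $G^n\to G$ in $\mathcal L$.

After the shift by $y_n$, the kernels in \eqref{m} converge pointwise to those with $\gamma_s\equiv\xi$, and they are dominated by the kernel of a fixed bounded operator on $\mathcal L$. So $m^n\to m$ in $\mathcal L$, where $m'+\xi m=G$, and
\[
\psi^n\to(1+\xi)m-G=m-m'\quad\text{in }\mathcal L .
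\]
On the line $\Re z=1/2$ the transform of this limit is, by \eqref{dual},
\[
\frac{1-z}{z}\,\frac{z+\xi_0}{z+\xi}\,\Psi_p(z).
\]
There $|1-z|=|z|$ and $|z+\xi_0|\le|z+\xi|$, so $\|m-m'\|\le\|p\|$ by Plancherel's identity. Finally $n\int_0^\infty\psi_s^2e^{-y}dy=h^2\|\psi^n\|^2$, because $n\epsilon_n^2e^{-y_n}=1$. Now \eqref{hell} gives \eqref{sample}.

\vspace{0.2cm}\noindent{\it Step 3: information in the prior.} Let $\Pi$ be the product of Lebesgue measure and the law of $S$. Suppose that $\cR(T,F_\vartheta)\le R$ on a set $A$ of parameters as in Step 2, where $\Pi(A)>0$ and $\xi$ is bounded on $A$. It suffices to show that $RI\ge1$.

By the Cameron--Martin formula, the image of $\Pi$ under $\tau_n^{-1}$ has density
\[
D_n^h=\exp(-hY_{y_n}-h^2\E Y^2/2)
\]
with respect to $\Pi$, and the law of $D_n^h$ does not depend on $n$. We claim that, for each $h$,
\begin{equation}
1_A\circ\tau^h_n\to1_A\quad\text{in }L^1(\Pi).
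\label{inv}
\end{equation}
To see this, approximate $1_A$ in $L^2(\Pi)$ by a bounded Lipschitz function $\chi$ of $\xi$ and of finitely many values of $S$, vanishing for $\xi$ outside a fixed bounded interval. Since $u(-\infty)=0$, we have $\chi\circ\tau_n\to\chi$ uniformly. Moreover
\[
\int|1_A-\chi|\circ\tau_n\,d\Pi=\int|1_A-\chi|D_n^{-h}d\Pi\le C\|1_A-\chi\|_{L^2(\Pi)},
\]
which proves \eqref{inv}. As $(D_n^h)^{1/2}=e^{-h^2\E Y^2/8}D_n^{h/2}$, applying \eqref{inv} with $-h/2$ gives
\begin{equation}
\int_A(D_n^h)^{1/2}d\Pi\to e^{-h^2\E Y^2/8}\,\Pi(A).
\label{prior}
\end{equation}

\vspace{0.2cm}\noindent{\it Step 4: the law of the error.} Draw $\vartheta$ from the normalized restriction of $\Pi$ to $A$, and then the sample $\mathbf X=(X_1,\ldots,X_n)$ from $F_\vartheta$. Let $\PP_n$ and $\PP_n'$ be the laws of $(\vartheta,\mathbf X)$ and $(\tau_n^{-1}\vartheta,\mathbf X)$. Then
\[
\Aff(\PP_n,\PP_n')=\frac1{\Pi(A)}\int_A1_A(\tau_n\vartheta)\,(D_n^h)^{1/2}\Aff(F_\vartheta,F_{\tau_n\vartheta})^n\,d\Pi .
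\]
The functions $(D_n^h)^{1/2}$ are bounded in $L^2(A,\Pi)$. So \eqref{sample}, \eqref{inv} and \eqref{prior} show that the lower limit of this affinity is at least $e^{-h^2I/8}$.

Let $\Lambda_n$ be the law of $(T_n-\xi)/\epsilon_n$ under $\PP_n$. Its law under $\PP_n'$ is the translate $\Lambda_n^h$ by $h$. For laws on $\R$, $\Aff(P,P')$ is the infimum of $\frac12(\int\chi\,dP+\int\chi^{-1}dP')$ over continuous $\chi$ bounded away from $0$ and $\infty$. So the affinity is jointly concave and weakly upper semicontinuous. It also does not decrease under measurable maps.

Let $\bar\Lambda_N$ be the average of $\Lambda_1,\ldots,\Lambda_N$ with weights proportional to $1/n$. By Fatou's lemma for bounded functions, $\limsup_N\int\min(M,x^2)\bar\Lambda_N(dx)\le R$ for every $M$. Hence $(\bar\Lambda_N)$ is tight, and any weak limit point $\Lambda$ satisfies
\[
\int x^2\Lambda(dx)\le R,\qquad \Aff(\Lambda,\Lambda^h)\ge e^{-h^2I/8}\quad\text{for all }h>0 .
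\]
By the Cauchy--Schwarz inequality,
\[
h=\int x\,(\Lambda^h-\Lambda)(dx)\le\{2-2\Aff(\Lambda,\Lambda^h)\}^{1/2}(2\sqrt R+h)\le\tfrac12h\sqrt I\,(2\sqrt R+h).
\]
Dividing by $h$ and letting $h\downarrow0$ gives $RI\ge1$. \done

\gap{\it Proof of Theorem 3.}

\vspace{0.2cm}\noindent{\it Step 1: the kernel of $U_k$.} At the GPD, the scores in case (a) have the form $\psi=m-m'$ on $(0,\infty)$, where $m(0)=0$ and $m'+\xi m=G$. The shape score corresponds to $G(t)=t$, and the scale score has the same form with $G=1$. Put
\[
\Phi(t)=\int_t^\infty\psi^*(x)e^{-x}dx,\qquad D=\Phi+\Phi',\qquad K(t)=\int_t^\infty e^{-\xi(x-t)}D(x)\,dx,\qquad t\ge0.
\]
We have $\Phi(0)=0$ and $\Phi^2(t)e^t\to0$. Since $D^2e^t=\Phi'^2e^t+(\Phi^2e^t)'$, it follows that $\int_0^\infty D^2e^tdt=\E\psi^*(E_1)^2=:v>0$. Also $\xi K-K'=D$, and $\int_0^\infty K^2e^tdt<\infty$ by Young's inequality.

For $G$ with bounded derivative, $m'(t)=G(0)e^{-\xi t}+\int_0^te^{-\xi(t-x)}G'(x)dx$. Fubini's theorem then gives
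\begin{equation}
\int_0^\infty\psi^*\psi\,e^{-t}dt=\int_0^\infty Dm'\,dt=G(0)K(0)+\int_0^\infty KG'\,dt .
\label{cov}
\end{equation}
So regularity means that $K(0)=0$ and $\int K=1$. We extend $K$ by zero to $t<0$, and then $v(K)=v$.

\vspace{0.2cm}\noindent{\it Step 2: the risk of $U^{(c)}$.} Let $k=\lfloor ck_n\rfloor$. Given $E_{n-k,n}=y>y_0$, the excesses divided by $V'(y)$ are distributed as an ordered sample from $F_1$ in case (a), with $\gamma_0\equiv\xi$ and $g_*=\gamma(y+\cdot)-\xi$. Let $y=y_n-\log c+o(1)$ be deterministic. Then $\sqrt k\,e^{\rho y}\to c^{1/2-\rho}$, and $\sqrt k\,g_*$ is uniformly bounded. So every subsequence has a further subsequence along which $\sqrt k\,g_*$ has a weak$^*$ limit $g$ in $L^\infty$.

Along such a subsequence, \eqref{m} shows that $\sqrt k\,\psi_s$ converges to the score $\psi$ belonging to $G(t)=\int_0^tg$. The convergence holds locally uniformly and in $L^2(e^{-t}dt)$, uniformly in $s$. Thus $\sqrt k$ times the integrand in \eqref{path} converges pointwise on the support of $F_0$, and its $L^2$ norm converges to that of the limit. Therefore
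\[
\sqrt k\,\big(\sqrt{F_1'}-\sqrt{F_0'}\big)\to\tfrac12\psi(V_0^{-1})\sqrt{F_0'}\quad\text{in }L^2(\R).
\]
This implies local asymptotic normality. By Le Cam's third lemma (van der Vaart, 1998, Lemma 25.14 and Example 6.7) and \eqref{cov}, $\sqrt k(U_k-\xi)$ converges to the normal law with mean $\int Kg$ and variance $v$.

Now $E_{n-k,n}=y_n-\log c+o_\PP(1)$, and $b_K$ is bounded and uniformly continuous. So the bounded Lipschitz distance between the law of $\sqrt{k_n}(U_n^{(c)}-\xi)$ and the normal law with mean $c^{-\rho}b_K(y_n-\log c)$ and variance $v/c$ tends to zero. A fixed shift of the argument of $b_K$ does not affect \eqref{wiener}. Hence
\begin{equation}
\cR(U^{(c)},F)=\sup_{\nu\in\Sp(F)}\{v/c+c^{-2\rho}\beta_\nu\},\qquad \beta_\nu=\int|\Psi_K(-\rho+\ii\lambda)|^2\nu(d\lambda).
\label{potrisk}
\end{equation}

\vspace{0.2cm}\noindent{\it Step 3: comparison.} By Plancherel's identity,
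\[
\varpi(\lambda)=\frac{(\xi+1/2)^2+\lambda^2}{2\pi v}\,|\Psi_K(-1/2+\ii\lambda)|^2
\]
is a probability density. It is proportional to the squared modulus of the Fourier transform of $D(t)e^{t/2}1_{\{t>0\}}$. By the Paley--Wiener theorem it differs from the probability density $P_-/(1-\theta)$, which decays exponentially. So by the strict form of Jensen's inequality
\[
\kappa:=\exp\int P_-\log\frac{(1-\theta)\varpi}{P_-}\,d\lambda<1 .
\]
Next, $\int\log|\Psi_K|d\omega\ge0$. Indeed, for $\varepsilon>0$ the bounded analytic function $\Psi_K(\cdot+\varepsilon)$ has logarithmic integral at least $\log|\Psi_K(\varepsilon)|$. It converges to $\Psi_K$ in $L^2(\omega)$ as $\varepsilon\downarrow0$, and Fatou's lemma applies.

Let $\nu\in\Sp(F)$ with $\Sigma=\Sigma(\xi,\rho,\nu)>0$. By \eqref{geo} and Jensen's inequality,
\begin{align*}
\log\Sigma&\le\int P_-\log\frac{v\varpi}{P_-}\,d\lambda+\int P_+\log\frac{|\Psi_K(-\rho+\ii\lambda)|^2f}{P_+}\,d\lambda\\
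&\le\log\kappa+(1-\theta)\log\frac v{1-\theta}+\theta\log\frac{\beta_\nu}\theta .
\end{align*}
Since $-2\rho\theta=1-\theta$, the weighted inequality of the arithmetic and geometric means gives $\Sigma\le\kappa(v/c+c^{-2\rho}\beta_\nu)$ for every $c>0$. Theorem 1 and \eqref{potrisk} now yield the stated inequality.

For the ML estimator, $\psi^*$ is $(1+\xi)^2$ times the shape score minus $(1+\xi)$ times the scale score. This gives $v=(1+\xi)^2$ and
\[
K(t)=(1+\xi)e^{-t}\int_0^te^{-\xi x}dx,\qquad \Psi_K(z)=\frac{1+\xi}{(1+z)(1+\xi+z)},\qquad \varpi(\lambda)=\frac1{2\pi(\lambda^2+1/4)},
\]
and hence \eqref{kappa}. For $\theta=1/2$ we have $P_-(\lambda)=1/(2\cosh\pi\lambda)$ and $\int P_-\log\cosh(\pi\lambda)\,d\lambda=\frac12\log2$. Formula \eqref{Theta} with $\bar\xi=0$ gives $\int P_-\log(\lambda^2+1/4)\,d\lambda=\log(2/\pi)$. Thus $\kappa=\sqrt\pi/2$. \done

\section*{References}
{\small
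\begin{list}{}{\leftmargin=0.6cm \itemindent=-0.6cm \itemsep=0pt \parsep=1pt}
\item Barron, A. and Hengartner, N. (1998). Information theory and superefficiency. {\it Ann. Statist.} 26.
\item Beirlant, J., Joossens, E. and Segers, J. (2009). Second-order refined peaks-over-threshold modelling for heavy-tailed distributions. {\it J. Statist. Plann. Inference} 139.
\item Beirlant, J., Maribe, G., Naveau, P. and Verster, A. (2018). Bias reduced peaks over threshold tail estimation. arXiv:1810.01296. Later version in {\it REVSTAT} 20 (2022).
\item Belzile, L.R. and Davison, A.C. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.
\item Blum, A. and Mansour, Y. (2007). From external to internal regret. {\it J. Mach. Learn. Res.} 8.
\item Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. {\it Electron. J. Stat.} 9.
\item Cai, J.-J., de Haan, L. and Zhou, C. (2013). Bias correction in extreme value statistics with index around zero. {\it Extremes} 16.
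\item Carpentier, A. and Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. {\it Statist. Sinica} 25.
\item Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. {\it Mach. Learn.} 66.
\item Cs\"org\H{o}, S., Deheuvels, P. and Mason, D. (1985). Kernel estimates of the tail index of a distribution. {\it Ann. Statist.} 13.
\item de Haan, L. and Ferreira, A. (2006). {\it Extreme Value Theory: An Introduction.} Springer.
\item Drees, H. (1995). Refined Pickands estimators of the extreme value index. {\it Ann. Statist.} 23.
\item Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index. {\it Ann. Statist.} 26.
\item Drees, H. (2001). Minimax risk bounds in extreme value theory. {\it Ann. Statist.} 29.
\item Feuerverger, A. and Hall, P. (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. {\it Ann. Statist.} 27.
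\item Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. {\it Math. Methods Statist.} 6.
\item Hall, P. (1990). Using the bootstrap to estimate mean squared error and select smoothing parameter in nonparametric problems. {\it J. Multivariate Anal.} 32.
\item Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. {\it Ann. Statist.} 12.
\item Hoffman, K. (1962). {\it Banach Spaces of Analytic Functions.} Prentice-Hall.
\item Lederer, J., Sabourin, A. and Taheri, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.
\item Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.} 35.
\item Naveau, P., Huser, R., Ribereau, P. and Hannart, A. (2016). Modeling jointly low, moderate, and heavy rainfall intensities without a threshold selection. {\it Water Resour. Res.} 52.
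\item Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. {\it Probl. Inf. Transm.} 16.
\item Segers, J. (2005). Generalized Pickands estimators for the extreme value index. {\it J. Statist. Plann. Inference} 128.
\item Singer, A.C. and Feder, M. (1999). Universal linear prediction by model order weighting. {\it IEEE Trans. Signal Process.} 47.
\item Smith, R.L. (1987). Estimating tails of probability distributions. {\it Ann. Statist.} 15.
\item van der Vaart, A.W. (1998). {\it Asymptotic Statistics.} Cambridge University Press.
\item Weinberger, M.J. and Ordentlich, E. (2002). On delayed prediction of individual sequences. {\it IEEE Trans. Inform. Theory} 48.
\item Wiener, N. (1930). Generalized harmonic analysis. {\it Acta Math.} 55.
\item Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
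\end{list}}

\end{document}
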